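# The Price of Adaptive Learning of Density Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of a density ratio are trained and assessed by a Bregman divergence, whereas the balancing principle that tunes them needs a norm. Existing work bridges this gap by a quadratic approximation that is valid for large samples. We ask which divergences can be balanced as they are, and at what price. We give a balancing principle for every integral Bregman divergence and prove that it is optimal up to an absolute factor. For bounded ratios that may come close to zero, the price is constant for least squares, logarithmic for the logistic loss and polynomial for the exponential loss. For the exponential loss, a polynomial price also binds estimators that see all the data. For every capacity index, we construct a reproducing kernel Hilbert space (RKHS) in which the known rate exponent is minimax optimal under each source condition, but no estimator attains it under two different ones. We determine the exact trade-off between the exponents.

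## 1 Introduction

### 1.1 Problem

Consider probability measures $P\ll Q$ on a space $\mathcal X$. Their ratio $\beta=\mathrm dP/\mathrm dQ$ is to be learned from $m$ independent draws of $P$ and $n$ independent draws of $Q$. Following Sugiyama et al. (2012), we measure the error of an estimate $h$ by

$$B(\beta,h):=\int b(\beta(x),h(x))\,\mathrm dQ(x),\qquad b(s,t):=\phi(s)-\phi(t)-\phi'(t)(s-t).\tag{1}$$

Throughout, the generator $\phi$ is strictly convex and continuously differentiable on an interval $I$ that contains the values of $\beta$ and $h$.

**Example 1.** Let $\beta\le M$ with $M>1$. Up to scaling, four standard methods have the following generators (Menon and Ong, 2016).

- Least-squares importance fitting (KuLSIF): $\phi(t)=t^2/2$ on $[0,M]$.
- Square loss (SQ): $\phi(t)=1/(1+t)$ on $[0,M]$.
- Logistic regression (LR): $\phi(t)=t\log t-(1+t)\log(1+t)$ on $(0,M]$.
- Exponential loss (Exp): $\phi(t)=-2\sqrt t$ on $(0,M]$, so that $b(s,t)=(\sqrt s-\sqrt t)^2/\sqrt t$.

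Let $h^\lambda$ be the Tikhonov regularized RKHS estimate of one of these methods. For well specified models, bounded kernels and large samples, Zellinger, Kindermann and Pereverzyev (2023) obtain with high probability

$$B(\beta,h^\lambda)\le S(\lambda)+A(\lambda),\qquad S(\lambda)\propto\frac{\lambda^{-1/\alpha}}{m+n},\qquad A(\lambda)\propto\lambda^{1+2r}.\tag{2}$$

Here $\alpha\ge1$ is a capacity index and $r\in(0,\frac12]$ is a regularity index. The solution $\lambda^*$ of $S(\lambda)=A(\lambda)$ gives the rate $(m+n)^{-\theta(r)}$, where

$$\theta(r):=\frac{2r\alpha+\alpha}{2r\alpha+\alpha+1}.\tag{3}$$

Since $r$ is unknown, they choose $\lambda$ by Lepskii's balancing principle. They observe that the principle does not apply to $B$ directly, and they replace $B$ by a Hessian norm. This step needs a self-concordant loss and a sample so large that the estimates are close to the target.

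We ask whether this detour is necessary. *Can a Bregman divergence be balanced without approximating it by a norm? If something is lost, is the loss due to the method or to the statistical problem?*

### 1.2 Results

Our first result (Theorem 1) is a balancing principle for every generator $\phi$. It passes through the candidates from the most to the least regularized one, alternating a Bregman projection with a pointwise correction. It needs neither self-concordance nor a bound on the curvature of $\phi$. Theorem 2 replaces $Q$ by a sample.

Our second result (Theorem 3) shows that no rule based on the candidates and their error bounds does better, up to a factor of $33$. Suppose the known bounds range from $S_1$ down to $S_l$. The factor lost against the best valid bound is then, up to absolute constants, a two-point modulus $\Gamma(S_l/S_1)$ of $\phi$. For Example 1, the orders are as follows.

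| | KuLSIF, SQ | LR | Exp |
|---|---|---|---|
| best rule | $1$ | $\log(S_1/S_l)$ | $\sqrt{S_1/S_l}$ |
| best rule that selects a candidate | $1$ | $S_1/S_l$ | $S_1/S_l$ |

Always taking the least regularized candidate costs $S_1/S_l$. For LR and Exp, parameter choice is therefore useless in the worst case, and the candidates have to be combined.

Our third result (Theorem 4) concerns arbitrary estimators and the Exp divergence, under the source and capacity conditions behind Eq. (2). For every $\alpha$, we construct a kernel of finite trace for which $\theta(r)$ is the minimax exponent for each $r$, but adaptation to $r$ costs a power of the sample size. We find this power exactly. For instance, if $\alpha=1$, an estimator with the optimal exponent $3/4$ at $r=\frac12$ has at best the exponent $9/20$ at $r=\frac14$, where the optimum is $3/5$.

### 1.3 Related Work

The balancing principle goes back to Lepskii (1991). We use a deterministic formulation as in Mathé (2006). Versions for kernel regression work in Hilbert norms (De Vito et al., 2010; Blanchard et al., 2019). Versions for Banach space regularization work in a norm or in an error measure with a relaxed triangle inequality (Hofmann and Mathé, 2012; Werner and Hohage, 2012). Goldenshluger and Nemirovski (1997) and Lecué and Lerasle (2019) phrase the principle through intersections of confidence sets. We know of no earlier optimal version for Eq. (1).

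The closest work is Zellinger et al. (2023), which builds on Marteau-Ferey et al. (2019). Gruber et al. (2024) extend its rates to $r>\frac12$. Gruber et al. (2026) obtain optimal rates for unknown smoothness by aggregation. Theorem 4 shows that, for Exp, adaptivity needs a hypothesis beyond the source and capacity conditions, even where estimation with known $r$ does not.

For exp-concave losses, aggregating $l$ candidates on held-out data costs only an additive $O(\log l/(m+n))$ in expectation (Juditsky et al., 2008). This covers LR, whose logarithmic price in the table is therefore the price of using error bounds alone.

Several of our tools are classical. Successive projections are due to Bregman (1967). For the Jensen differences and identities of Subsection 2.2, see Banerjee et al. (2005) and Nielsen and Boltz (2011). Keeping an estimate away from zero is standard for the Kullback–Leibler loss (Yang and Barron, 1999). Our lower bounds follow the idea of constrained risk inequalities, which Brown and Low (1996) and Cai and Low (2005) developed for real-valued functionals.

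## 2 Notation and Auxiliaries

### 2.1 The Balancing Problem

We are given measurable *candidates* $h_1,\dots,h_l$ with $l\ge2$. Each takes values in some compact subinterval of $I$, and no constant below depends on these subintervals. We are also given numbers $S_j>0$ with $S_{j+1}\le S_j/2$. An index $j$ is called *valid* if

$$B(\beta,h_i)\le S_i\quad\text{for all } i\le j.$$

The task is to come close to the error $S_j$ for the largest valid $j$, which is unknown.

In the situation of Eq. (2), take $\lambda_j:=2^{\alpha j}\lambda_0$ and $S_j:=2S(\lambda_j)$, and let $h_j$ be $h^{\lambda_j}$ clipped to $I$. On the event that Eq. (2) holds on this grid, every $j$ with $\lambda_j\le\lambda^*$ is valid. If $\lambda^*\in[\lambda_1,\lambda_l]$, the largest such $j$ has $S_j\le4S(\lambda^*)$.

### 2.2 A Modulus of the Generator

For $w\in[0,1]$, put $J_w(s,t):=w\phi(s)+(1-w)\phi(t)-\phi(ws+(1-w)t)$. Expanding both sides gives

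$$w\,b(s,u)+(1-w)\,b(t,u)=J_w(s,t)+b(ws+(1-w)t,u).\tag{4}$$

Likewise, if $\phi'(y)=(1-\nu)\phi'(t)+\nu\phi'(v)$, then

$$(1-\nu)\,b(s,t)+\nu\,b(s,v)=b(s,y)+(1-\nu)\,b(y,t)+\nu\,b(y,v).\tag{5}$$

The value $b(s,t)$ increases when either argument moves away from the other. In particular, $b(s,\cdot)$ is quasi-convex.

Our results are expressed through

$$\Gamma(w):=\sup_{s\ne t}\frac{J_w(s,t)}{w\,J_{1/2}(s,t)}\quad\text{for }0<w\le\tfrac12,\qquad\Gamma(0):=\lim_{w\downarrow0}\Gamma(w).\tag{6}$$

The map $w\mapsto J_w$ is concave and vanishes at $0$ and $1$. Hence $\Gamma(w)$ is non-increasing and $w\Gamma(w)/(1-w)$ is non-decreasing. It follows that $\Gamma$ is continuous, with $2=\Gamma(\frac12)\le\Gamma(w)\le2/w$.

As $w\downarrow0$, we have $J_w(s,t)/w\uparrow b(s,t)$. Moreover, $2J_{1/2}(s,t)=\min_v\,[b(s,v)+b(t,v)]$ by Eq. (4). So $\Gamma(0)/2$ is the best constant $G$, possibly infinite, in the relaxed triangle inequality

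$$b(s,t)\le G\,[b(s,v)+b(t,v)].\tag{7}$$

**Proposition 1.** *Let $I$ have endpoints $0$ and $M$, and let $\phi''(t)\asymp t^{-p}$ with $0\le p<2$. Then, for $w\in(0,\frac12]$,*

$$\Gamma(w)\asymp\begin{cases}1,&p<1,\\ \log(1/w),&p=1,\\ w^{1-p},&p>1.\end{cases}$$

In Example 1, KuLSIF and SQ have $p=0$, LR has $p=1$, and Exp has $p=\frac32$.

## 3 Balancing Principle without a Norm

### 3.1 Balancing when $Q$ is Known

If the bound $B(\beta,h_j)\le S_j$ is true, projecting an estimate onto $\{y:B(y,h_j)\le S_j\}$ cannot increase its error. Without Eq. (7), however, two points of this ball can be arbitrarily far apart. We therefore move further towards the center, as far as a small budget allows.

Call $w$ a *weight* if $w\in[0,\frac12]$ and $\Gamma(w)<\infty$. For $y,v\in I$, define the *correction* $U_w(y,v)$ as the point $u$ between $y$ and $v$ that is closest to $v$ subject to

$$b(s,u)\le b(s,y)+w\Gamma(w)\,b(s,v)\quad\text{for all }s\in I.\tag{8}$$

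The constraint is closed in $(u,y,v)$ and holds for $u=y$. Thus $U_w$ is well defined and Borel measurable. The next lemma takes the place of the triangle inequality.

**Lemma 1.** *The point $u=U_w(y,v)$ satisfies*

$$b(s,u)\le b(s,v)+\frac{\Gamma(w)}2\,[b(s,v)+b(y,v)]\quad\text{for all }s\in I.\tag{9}$$

Fix weights $w_1,\dots,w_l$ and start from $u_l:=h_l$. For $j=l-1,\dots,1$, perform two steps.

1. **Projection.** Define $y^\nu$ by $\phi'(y^\nu)=(1-\nu)\phi'(u_{j+1})+\nu\phi'(h_j)$. Let $y_j:=y^\nu$ for the smallest $\nu\in[0,1]$ with $B(y^\nu,h_j)\le S_j$.
2. **Correction.** Put $u_j(x):=U_{w_j}(y_j(x),h_j(x))$.

The output is $\widehat\beta_{\mathrm{BP}}:=u_1$.

**Theorem 1.** *For every valid index $j$,*

$$B(\beta,\widehat\beta_{\mathrm{BP}})\le(1+\Gamma(w_j))\,S_j+\sum_{i<j}w_i\Gamma(w_i)\,S_i.\tag{10}$$

*If all weights equal $S_l/S_1$, the right-hand side is at most $4\,\Gamma(S_l/S_1)\,S_j$.*

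The proof uses only Eqs. (8) and (9), so any simpler correction that satisfies them may be used.

**Example 2.** For Exp, the point $u=\max\{y,wv\}$ satisfies Eqs. (8) and (9) with $12/\sqrt w$ in place of $\Gamma(w)$. Each step then consists of a monotone scalar search and a pointwise maximum.

### 3.2 Balancing with Estimated Divergence

Only the projection uses $Q$. Its integrand has no uniform bound for LR and Exp, but a one-sided bound suffices:

$$b_0:=\sup_{s\le t}b(s,t)<\infty.$$

This holds for all methods in Example 1.

Take $n\ge l$ draws of $Q$ that are independent of the candidates, and split them into batches of size $n_0:=\lfloor n/l\rfloor$. Let $\widehat B_j$ be Eq. (1) with $Q$ replaced by the empirical measure of batch $j$. For $\delta\in(0,1)$, put $\Delta:=3b_0\log(2l/\delta)/n_0$. In the projection step, now use the smallest $\nu\in[\min\{1,\Delta/S_j\},1]$ with $\widehat B_j(y^\nu,h_j)\le2S_j$.

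**Theorem 2.** *With probability at least $1-\delta$, the resulting estimate $\widehat\beta$ satisfies, for every valid $j$,*

$$B(\beta,\widehat\beta)\le3\,\Gamma(w_j)\,S_j+\sum_{i<j}w_i\Gamma(w_i)\,S_i+l\Delta.$$

For $l=O(\log n)$, the last term is of order $1/n$ up to logarithms. No lower bound on $\beta$ or on the candidates enters.

## 4 The Price of Balancing

A *rule* maps the candidates to a measurable function $\widehat\beta:\mathcal X\to I$. It may use $\phi$, $Q$ and $(S_j)$. It *guarantees* $(T_j)$ from $(S_j)$ if $B(\beta,\widehat\beta)\le T_j$ for all candidates, all density ratios $\beta$ with values in $I$, and all valid $j$.

We are interested in small errors. We call $(T_j)$ *attainable* if, for every small enough $\eta>0$, some rule guarantees $(\eta T_j)$ from $(\eta S_j)$. The *price* $\Pi$ is the infimum of all $C$ for which $(CS_j)$ is attainable. We define $\Pi_{\mathrm{sel}}$ in the same way for rules that return one of the candidates.

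**Theorem 3.** *Let $Q$ be atomless, and let $I\subset[0,\infty)$ contain $1$ in its interior.*

*(a) If $(T_j)$ is attainable, there are weights for which the right-hand side of Eq. (10) is at most $33\,T_j$ for every $j$.*

*(b) The price satisfies $\frac1{16}\Gamma(S_l/S_1)\le\Pi\le4\,\Gamma(S_l/S_1)$.*

*(c) If $\Gamma(0)<\infty$, then $\Pi_{\mathrm{sel}}\le\Gamma(0)^3$. Otherwise, $\Pi_{\mathrm{sel}}=S_1/S_l$.*

By part (a), Eq. (10) describes every possible compromise between the levels. For Exp and $l=2$, it gives $T_1\asymp S_1/\sqrt{w_1}$ and $T_2\asymp S_2+\sqrt{w_1}S_1$. For $T_2$ between $S_2$ and $S_1$, the best compromises are thus

$$T_1T_2\asymp S_1^2.\tag{11}$$

## 5 Error Rates under Unknown Regularity

An estimator with access to the data might avoid the price in Theorem 3. We now show that, for Exp, this is impossible in general.

Let $B$ be the Exp divergence on $(0,\infty)$ and let $Q$ be uniform on $[0,1]$. Since $Q$ is known, only $m$ matters. Let $\mathcal H$ be an RKHS with kernel $k$, and write $k_x:=k(x,\cdot)$. For the loss $e^{-yf(x)}$, the target is $f=\frac12\log\beta$. The Hessian and the degrees of freedom of Zellinger et al. (2023, Assumptions 5 and 6) become

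$$\mathbf H=\int k_x\otimes k_x\,\sqrt{\beta}\,\mathrm dQ,\qquad\mathrm{df}_\lambda=\int\big\|(\mathbf H+\lambda)^{-1/2}k_x\big\|^2\,\frac{1+\beta}2\,\mathrm dQ.$$

For $r\in(0,\frac12]$, let $\mathcal P_r$ consist of all $P$ with $\beta=e^{2f}\le4$ and $f\in\mathcal H$ that satisfy their source and capacity conditions:

$$f=\mathbf H^rv\ \text{ with }\|v\|\le L,\qquad\mathrm{df}_\lambda\le Q_0\lambda^{-1/\alpha}\ \text{ for all }\lambda>0.\tag{12}$$

Suppose we aim at the rate $m^{-\omega}$ for the most regular ratios. The exponent left for regularity $r$ turns out to be

$$\theta(r,\omega):=\min\big\{\omega,\ \theta(r)-\gamma(r)\,(\omega-\theta(r))\big\},\qquad\gamma(r):=\frac{1+r}{2r\alpha+\alpha-r}\in(0,1].$$

**Theorem 4.** *For every $\alpha\ge1$, there are a kernel with $\int k(x,x)\,\mathrm dQ<\infty$, constants $L,Q_0,C$ and a measure $P_0\in\bigcap_r\mathcal P_r$ with the following properties.*

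*(a) For every $\omega\in(0,1)$, there is an estimator such that, for all $r\in(0,\frac12]$, $P\in\mathcal P_r$ and $m\ge C$, with probability at least $1-1/m$,*

$$B(\beta,\widehat\beta)\le C(\log m)^C\,m^{-\theta(r,\omega)}.$$

*(b) Let $r\in(0,\frac12]$, $\omega\in(\theta(r),1)$ and $\varepsilon>0$. For all large $m$, there is $P_1\in\mathcal P_r$ such that every estimator with $B(\beta_0,\widehat\beta)\le m^{-\omega}$ with probability at least $\frac34$ under $P_0$ satisfies*

$$B(\beta_1,\widehat\beta)\ge m^{-\theta(r,\omega)-\varepsilon}$$

*with probability at least $\frac12$ under $P_1$. Here $\beta_i=\mathrm dP_i/\mathrm dQ$.*

Part (a) with $\omega=\theta(r)$, together with part (b), shows that $\theta(r)$ is the minimax exponent on $\mathcal P_r$. For $r<r'$, part (b) with $\omega\in(\theta(r),\theta(r'))$ shows that **no estimator attains the minimax exponent for two different regularities**.

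For $\alpha=1$, we have $\gamma(r)=1$, and the trade-off is Eq. (11). The data then allow no better trade-off than the error bounds alone.

**Remark 1.** The kernel in Theorem 4 is unbounded, so there is no conflict with Zellinger et al. (2023). For each $m$, it can be truncated to a bounded kernel for which both parts hold with the same constants (Subsection 6.5). For $\alpha=1$, the truncated kernel has $R(\lambda^*)^r=O(m^\varepsilon)$, where $R^2:=\sup_xk(x,x)$. One of their sample size conditions is $R(\lambda^*)^r=O(1)$. A polynomial price can thus occur when that condition fails by an arbitrarily small power of $m$.

## 6 Verification of Details

### 6.1 Order of the Modulus

**Proof [Proposition 1].** With $c(z):=(1-z)t+zs$, Taylor's formula gives

$$J_w(s,t)=(s-t)^2\int_0^1\min\{(1-w)z,\,w(1-z)\}\,\phi''(c(z))\,\mathrm dz.$$

So we may assume $\phi''(t)=t^{-p}$. Put $\bar c:=c(\frac12)$ and

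$$V(w):=\int_0^{1/2}\min\{z/w,1\}\,z^{-p}\,\mathrm dz.$$

The function $V$ has the order stated in the proposition.

From $2\bar c\min\{z,1-z\}\le c(z)\le2\bar c$, we get $J_{1/2}\gtrsim(s-t)^2\bar c^{\,-p}$ and $J_w\lesssim(s-t)^2\bar c^{\,-p}\,w\,(1+V(w))$. Hence $\Gamma\lesssim V$.

Conversely, fix $s>0$ and let $t\downarrow0$. The limit of $J_{1/2}$ is finite because $p<2$. The limit of $J_w$ is at least $s^{2-p}wV(w)/2$. Hence $\Gamma\gtrsim V$. ∎

### 6.2 The Correction

**Proof [Lemma 1].** If $w=0$, taking $s=y$ in Eq. (8) forces $u=y$, and Eq. (9) follows from Eq. (7). So let $w>0$. Put $K:=w\Gamma(w)/2$ and

$$D(s,t):=w\,b(s,v)+(1-w)\,b(t,y)+K\,[b(s,v)+b(t,v)].$$

Eqs. (4) and (6) give $J_w(s,t)\le K[b(s,v)+b(t,v)]\le D(s,t)$.

Let $I_0\subset I$ be a compact interval containing $y$ and $v$. Let $(s_0,t_0)$ maximize $J_w-D$ on $I_0^2$, and put $u_0:=ws_0+(1-w)t_0$. Consider

$$\Phi(s,t):=w\,b(s,u_0)+(1-w)\,b(t,u_0)-D(s,t).$$

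This function is concave, because $b(\cdot,u_0)-b(\cdot,v)$ and $b(\cdot,u_0)-b(\cdot,y)$ are affine. By Eq. (4), it differs from $J_w-D$ by $b(ws+(1-w)t,u_0)$, which vanishes at $(s_0,t_0)$ together with its gradient.

Hence $(s_0,t_0)$ satisfies the first-order condition for maximizing $\Phi$ on $I_0^2$. By concavity, $\Phi\le\Phi(s_0,t_0)\le0$ on $I_0^2$.

Since $K/(1-w)\le w\Gamma(w)$, the inequality $\Phi(v,s)\le0$ gives Eq. (8) for $u_0$ and all $s\in I_0$. The inequality $\Phi(s,y)\le0$ gives Eq. (9) for $u_0$ and all $s\in I_0$.

By quasi-convexity, the solutions $u$ of Eq. (8) on $I_0$ form an interval containing $y$. Those of Eq. (9) form an interval containing $v$. The two intervals share $u_0$, so they also share a point between $y$ and $v$. Exhaust $I$ by compact intervals and take a limit point $u_*$ of these common solutions. Then $u_*$ satisfies both inequalities for all $s\in I$.

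By definition, $U_w(y,v)$ lies between $u_*$ and $v$. Both of these points satisfy Eq. (9), and hence so does $U_w(y,v)$. ∎

**Proof [Example 2].** Eq. (8) is clear unless $u=wv>y$ and $s<u$. In that case $b(s,u)\le\sqrt{wv}$, while $b(s,v)\ge(1-\sqrt w)^2\sqrt v\ge\sqrt v/12$.

For Eq. (9), note that $u\ge wv$ and that $u$ lies between $y$ and $v$. Thus

$$b(s,u)\le\frac{2(\sqrt s-\sqrt v)^2+2(\sqrt y-\sqrt v)^2}{\sqrt{wv}}=\frac2{\sqrt w}\,[b(s,v)+b(y,v)].\qquad∎$$

### 6.3 Balancing with Known and Estimated Divergence

**Proof [Theorem 1].** All iterates take values in one compact subinterval of $I$. So $\nu\mapsto B(y^\nu,h_j)$ is continuous and non-increasing, and it vanishes at $\nu=1$. The chosen $\nu$ therefore satisfies $\nu=0$ or $B(y_j,h_j)=S_j$.

Suppose $j<l$ and $B(\beta,h_j)\le S_j$. Integrating Eq. (5) gives

$$B(\beta,y_j)\le(1-\nu)B(\beta,u_{j+1})+\nu\,[S_j-B(y_j,h_j)].\tag{13}$$

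Thus $B(\beta,y_j)\le B(\beta,u_{j+1})$. Integrating Eqs. (8) and (9) now yields

$$B(\beta,u_j)\le B(\beta,u_{j+1})+w_j\Gamma(w_j)S_j,\qquad B(\beta,u_j)\le(1+\Gamma(w_j))S_j.\tag{14}$$

The second bound also holds if $j=l$ is valid. For a valid $j$, apply the second bound at $j$ and the first at $j-1,\dots,1$. This proves Eq. (10). The last claim follows from $\sum_iS_i\le2S_1$ and $S_l\le S_j$. ∎

**Proof [Theorem 2].** Consider step $j$. Condition on the candidates and on the batches used before, so that $u_{j+1}$ is fixed. Write $d(\nu):=B(y^\nu,h_j)$, $\widehat d(\nu):=\widehat B_j(y^\nu,h_j)$ and $\nu_0:=\min\{1,\Delta/S_j\}$. Both $d$ and $\widehat d$ are continuous and non-increasing. We claim that, with probability at least $1-\delta/l$, the chosen value $\widehat\nu$ satisfies

$$d(\widehat\nu)\le4S_j,\qquad\text{and}\qquad\widehat\nu=\nu_0\ \text{ or }\ d(\widehat\nu)\ge S_j.\tag{15}$$

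This is trivial if $\nu_0=1$, so let $\nu_0<1$. Eq. (5) with $s=\min\{t,v\}$ shows that $\nu\,b(y^\nu,h_j)\le b_0$. For $\nu\ge\nu_0$, the quantity $\widehat d(\nu)$ is therefore an average of independent variables in $[0,b_0S_j/\Delta]$. We apply the multiplicative Chernoff bounds at two fixed values of $\nu$.

If $d(\nu_0)>4S_j$, choose $\nu'$ with $d(\nu')=4S_j$. Then $\widehat d(\nu')\le2S_j$ has probability at most $e^{-n_0\Delta/(2b_0)}$. Outside this event, $\widehat\nu>\nu'$.

Let $\nu''$ be the smallest $\nu\ge\nu_0$ with $d(\nu)\le S_j$. Then $\widehat d(\nu'')>2S_j$ has probability at most $e^{-n_0\Delta/(3b_0)}$. Outside this event, $\widehat\nu\le\nu''$.

Both probabilities are at most $\delta/(2l)$, which proves the claim.

Eqs. (13) and (15) give $B(\beta,y_j)\le B(\beta,u_{j+1})+\Delta$ whenever $B(\beta,h_j)\le S_j$. So the first bound in Eq. (14) gains the term $\Delta$. The second becomes $(1+\frac52\Gamma(w_j))S_j\le3\Gamma(w_j)S_j$. A union bound over the steps completes the proof. ∎

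### 6.4 Lower Bounds for Rules

**Lemma 2.** *Under the assumptions of Theorem 3, let $(T_j)$ be attainable. Then $T_j\ge S_j$ for all $j$. Moreover, for all $w_1,\dots,w_{l-1}\in[0,\frac12]$,*

$$T_l+\sum_{j<l}w_jT_j\ge\frac18\sum_{j<l}w_j\Gamma(w_j)S_j,\tag{16}$$

*where terms with $w_j=0$ are omitted.*

**Proof.** A *block* for a pair $s\ne t$ consists of two disjoint sets $E,E'$ of equal measure $a$. Its *size* is $2aJ_{1/2}(s,t)$. A function is *plain* on the block if it equals $t$ on $E$ and $s$ on $E'$. It is *swapped* if these values are exchanged, and *flat* if it equals $(s+t)/2$ on both sets.

The three states have the same integral. The divergence of either of the first two from the flat state equals the size.

All our functions equal one common constant outside the blocks, chosen to make their integral $1$. We fix the pairs first and take sizes proportional to $\eta$. For small $\eta$, disjoint blocks of these sizes exist and the constant lies in $I$.

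First take one block of size $\eta S_j$ and let all candidates be flat. Then $j$ is valid for both the plain and the swapped ratio. By Eq. (4), the average of the two errors of any output is at least $\eta S_j$. Hence $T_j\ge S_j$.

Next, for each $j<l$, choose a pair with

$$J_{w_j}(s_j,t_j)\ge\tfrac12w_j\Gamma(w_j)J_{1/2}(s_j,t_j),$$

or any pair if $w_j=0$. Take a block $(E_j,E_j')$ of size $\eta(S_j-S_{j+1})\ge\eta S_j/2$ for this pair.

Let $\beta_l$ be plain on all blocks. For $j<l$, let $\beta_j$ be swapped on block $j$ and plain on the others. Let $h_i$ be flat on the blocks $j\ge i$ and plain on the others. For $i\le j$, we have $B(\beta_j,h_i)=\eta(S_i-S_l)$. So $j$ is valid for $\beta_j$.

The rule returns the same $\widehat\beta$ for all these ratios. By Eq. (4),

$$\int_{E_j}\big[w_j\,b(\beta_j,\widehat\beta)+b(\beta_l,\widehat\beta)\big]\,\mathrm dQ\ge Q(E_j)\,J_{w_j}(s_j,t_j)\ge\frac\eta8\,w_j\Gamma(w_j)S_j.$$

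Summing over the disjoint sets $E_j$ gives Eq. (16). ∎

**Proof [Theorem 3].** (a) If $j$ is valid, so is every smaller index. We may therefore replace $T_j$ by $\min_{i\le j}T_i$ and assume that $(T_j)$ is non-increasing.

Let $w_j$ be the smallest $w\in[0,\frac12]$ with $\Gamma(w)S_j\le16T_j$. It exists because $\Gamma(\frac12)=2$ and $T_j\ge S_j$. By continuity, $w_j=0$ or equality holds. In both cases, $w_j\Gamma(w_j)S_j=16w_jT_j$.

Eq. (16) then gives $\sum_{j<l}w_j\Gamma(w_j)S_j\le16T_l$. So the bound in Eq. (10) is at most $T_j+16T_j+16T_l\le33T_j$.

(b) The upper bound is Theorem 1. For the lower bound, apply Eq. (16) with $T_j=CS_j$, $w_1=S_l/S_1$ and all other $w_j=0$.

(c) Suppose $G=\Gamma(0)/2$ is finite. Eq. (7) with $v=s$ gives $b(s,t)\le G\,b(t,s)$. Select the largest $i$ such that $B(h_i,h_j)\le2G^2S_j$ for all $j\le i$. Every valid $i$ passes this test, since

$$B(h_i,h_j)\le G\,[B(h_i,\beta)+B(h_j,\beta)]\le G^2(S_i+S_j).$$

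For the selected $i$ and any valid $j$, Eq. (7) thus gives $B(\beta,h_i)\le G(1+2G^2)S_j\le\Gamma(0)^3S_j$.

Now suppose $\Gamma(0)=\infty$. Take one block of size $\eta S_1$. Let $h_1$ be flat and $h_2,\dots,h_l$ plain.

If the rule selects $h_1$, consider the plain ratio. The index $l$ is valid and the error is $\eta S_1$. If the rule selects another candidate, consider the swapped ratio. The index $1$ is valid and the error is at least $\eta S_1\,b(s,t)/(2J_{1/2}(s,t))$. For a suitable pair $(s,t)$, the last quotient exceeds $S_1/S_l$.

Hence $\Pi_{\mathrm{sel}}\ge S_1/S_l$. Always selecting $h_1$ gives equality. ∎

### 6.5 Rates under Unknown Regularity

**The space.** Partition $[0,1]$ into sets $E_+,E_-$ of measure $\frac14$ and cells $E_c$. The cells are indexed by $c=(i,j)$ with $i\ge1$ and $1\le j\le i^2$. Put

$$q_c:=Q(E_c):=\frac{2^{-i}}{12},\qquad\kappa_c:=\frac{e^{-(\alpha-1)j}}{i^{4\alpha}q_c}.$$

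The cells have total measure $\frac12$, since $\sum_ii^22^{-i}=6$. Let $\mathcal H$ consist of the functions

$$f=\begin{cases}a_+&\text{on }E_+,\\ -a&\text{on }E_-,\\ -aj+\xi_c&\text{on }E_c,\end{cases}\qquad\|f\|^2:=a_+^2+a^2+\sum_c\frac{\xi_c^2}{\kappa_c}<\infty.$$

Thus the log ratio is a linear trend plus local deviations. This is an RKHS with $k(x,x)=1$ on $E_\pm$ and $k(x,x)=j^2+\kappa_c$ on $E_c$. In particular, $\int k(x,x)\,\mathrm dQ<\infty$.

For $\beta=e^{2f}$, write

$$\mu_c:=\int_{E_c}\sqrt\beta\,\mathrm dQ=\sqrt{q_cP(E_c)}=q_ce^{-aj+\xi_c},\qquad\sigma_c:=\kappa_c\mu_c,$$

and define $\mu_\pm$ by the same integral over $E_\pm$. We abbreviate $\theta=\theta(r)$, $\gamma=\gamma(r)$, $\tau:=1+2r$ and $\chi:=2-2r/(\tau\alpha)$. Direct computation gives

$$\theta=\frac{\tau\alpha}{\tau\alpha+1},\qquad\frac2\chi=(1+\gamma)\theta,\qquad\frac2\chi\Big(1-\frac1\alpha\Big)=1-\gamma.\tag{17}$$

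**Lemma 3.** *There are absolute constants $L,Q_0$ for which the following holds.*

*(i) If $P\in\mathcal P_r$, then $\mu_\pm$ are bounded below by a positive absolute constant, and every cell satisfies*

$$\mu_c\xi_c^2\le L^2\sigma_c^\tau,\qquad q_c/\mu_c\le4Q_0\,\sigma_c^{-1/\alpha}.\tag{18}$$

*(ii) Let $a=1$. Let all deviations vanish except possibly one, which satisfies $0\le\xi_c\le j$ and $\xi_c^2\le\kappa_c\sigma_c^{2r}$. Choose $a_+$ so that $\int\beta\,\mathrm dQ=1$. Then $P\in\mathcal P_r$.*

**Proof.** (i) Since $\|\mathbf H\|\le2\int k(x,x)\,\mathrm dQ$, the source condition bounds $\|f\|$. It therefore bounds $|a_+|$ and $|a|$, which gives the claim on $\mu_\pm$.

The unit vector $e_c:=\sqrt{\kappa_c}\,\mathbf 1_{E_c}$ has $\langle e_c,\mathbf He_c\rangle=\sigma_c$. By Jensen's inequality and $2r\le1$,

$$\xi_c^2/\kappa_c=\langle f,e_c\rangle^2\le L^2\langle e_c,\mathbf H^{2r}e_c\rangle\le L^2\sigma_c^{2r}.$$

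For $x\in E_c$, the Cauchy–Schwarz inequality gives $\|(\mathbf H+\lambda)^{-1/2}k_x\|^2\ge e_c(x)^2/(\sigma_c+\lambda)$. Hence $\mathrm{df}_\lambda\ge q_c\kappa_c/(2(\sigma_c+\lambda))$. Taking $\lambda=\sigma_c$ proves the second inequality.

(ii) We have $\beta\le1$ outside $E_+$, so $1\le\beta\le4$ on $E_+$. Let $\mathbf D$ be the operator that is diagonal in the orthonormal coordinates $(a_+,a,\xi_c/\sqrt{\kappa_c})$, with entries $(1,1,\sigma_c)$. For $g\in\mathcal H$ with parameters $(a_+',a',\xi_c')$,

$$\langle g,\mathbf Dg\rangle=a_+'^2+a'^2+\sum_c\mu_c\xi_c'^2,\qquad\langle g,\mathbf Hg\rangle=\mu_+a_+'^2+\mu_-a'^2+\sum_c\mu_c(\xi_c'-a'j)^2.$$

Here $\mu_\pm\ge1/(4e)$ and $\sum_c\mu_cj^2\le\sum_cq_cj^2<\infty$. Thus $\mathbf D\preccurlyeq C_0\mathbf H$ for an absolute constant $C_0\ge1$.

The Löwner–Heinz inequality gives $\mathbf D^{2r}\preccurlyeq C_0^{2r}\mathbf H^{2r}$. By the factorization lemma of Douglas (1966), $\mathbf D^r=\mathbf H^rW$ for an operator $W$ with $\|W\|\le C_0^r$. The assumptions give $\|\mathbf D^{-r}f\|^2\le3$. So the source condition holds with $L:=\sqrt{3C_0}$.

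Next, $(\mathbf H+\lambda)^{-1}\preccurlyeq C_0(\mathbf D+\lambda)^{-1}$. For an absolute constant $C_1$, this yields

$$\mathrm{df}_\lambda\le C_1\Big(\frac1{1+\lambda}+\sum_c\frac{q_c\kappa_c}{\sigma_c+\lambda}\Big).$$

We have $\sigma_c\ge e^{-\alpha j}i^{-4\alpha}$ and $\sigma_c+\lambda\ge\sigma_c^{1-1/\alpha}\lambda^{1/\alpha}$. So the term of cell $(i,j)$ is at most $i^{-4}\lambda^{-1/\alpha}$. Summing over $j\le i^2$ and over $i$ gives the capacity condition with $Q_0:=3C_1$. ∎

Let $P_0$ be the measure in part (ii) with all $\xi_c=0$. It belongs to every $\mathcal P_r$. In both proofs below, $T:=m^{-\omega}$.

**Proof [Theorem 4(a)].** In this proof, $\lesssim$ hides factors $C(\log m)^C$ with $C$ depending only on $\alpha$.

*The estimator.* On the cells with $i>\lceil\log_2m\rceil$, put $\widehat\beta:=1$. Since $b(\beta,1)\le1$, their total error is $\lesssim1/m$.

On each of the $O(\log^3m)$ remaining sets, of measure $q$, we put $\widehat\beta:=(\widehat\mu/q)^2$ for an estimate $\widehat\mu$ of $\mu$. We drop the index of the set. Its contribution to $B(\beta,\widehat\beta)$ is $\mathcal E(\widehat\mu)$, where $\mathcal E(y):=(\mu-y)^2/y$.

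With the empirical measure $P_m$, let $\widetilde\mu:=\sqrt{qP_m(E)}$ and $\rho:=\sqrt{2q\log m/m}$. On $E_\pm$, put $\widehat\mu:=\widetilde\mu$. Estimate the trend by $\widehat a:=-\log(4\widetilde\mu_-)$. If $E_+$ or $E_-$ contains no observation, return $\widehat\beta\equiv1$ instead.

On a cell, let $\bar\mu$ be the point of $[\widetilde\mu-\rho,\widetilde\mu+\rho]$ nearest to the prediction $qe^{-\widehat aj}$. Put

$$\widehat\mu:=\max\{\bar\mu,F\},\qquad F:=\max\{T,\underline\mu\},\qquad\underline\mu:=\Big(\frac{q\kappa^{1/\alpha}}{4Q_0}\Big)^{\alpha/(\alpha-1)},$$

with $\underline\mu:=0$ if $\alpha=1$. The estimator does not use $r$. For every $\alpha\ge1$, the second inequality in Eq. (18) gives

$$\underline\mu\le\mu,\qquad q\kappa^{1/\alpha}\le4Q_0F^{1-1/\alpha}.\tag{19}$$

*Concentration.* Relative entropy dominates squared Hellinger distance. The Chernoff bound therefore shows that $|\sqrt{P_m(E)}-\sqrt{P(E)}|\ge x$ has probability at most $2e^{-mx^2}$. For large $m$, with probability at least $1-1/m$, we thus have $|\widetilde\mu-\mu|\le\rho$ on all remaining sets. We work on this event.

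By Lemma 3(i), the sets $E_\pm$ contribute $\lesssim1/m$, and $|\widehat a-a|\lesssim m^{-1/2}$.

Fix a cell and put $d:=\xi+(\widehat a-a)j$, so that the prediction equals $\mu e^{-d}$. Since $j=O(\log^2m)$, we have $|d-\xi|\lesssim m^{-1/2}$. The point $\bar\mu$ lies between $\mu$ and $\mu e^{-d}$, and $|\bar\mu-\mu|\le2\rho$.

The function $\mathcal E$ decreases on $(0,\mu]$, and $\mathcal E(y)\le y$ for $y\ge\mu$. Together with $\underline\mu\le\mu$, this gives $\mathcal E(\widehat\mu)\le\max\{\mathcal E(\bar\mu),T\}$.

Put $S:=m^{-\theta}\ge1/m$. Eqs. (17) and (18) give

$$\frac{\rho^2}\mu\lesssim\frac{\sigma^{-1/\alpha}}m,\qquad\min\Big\{\sigma^\tau,\frac{\sigma^{-1/\alpha}}m\Big\}\le S.\tag{20}$$

*Case 1: $|d|\le1$.* Then $\bar\mu\ge\mu/e$ and $|\bar\mu-\mu|\le2\min\{\rho,\mu|d|\}$. Hence $\mathcal E(\bar\mu)\lesssim\min\{\rho^2/\mu,\mu d^2\}$. Eq. (18) gives $\mu d^2\lesssim\sigma^\tau+1/m$. So $\mathcal E(\bar\mu)\lesssim S$ by Eq. (20).

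In the other cases, $|d|>1$. Then $|\xi|\ge\frac12$ for large $m$, and Eq. (18) gives $\mu\lesssim\sigma^\tau$.

*Case 2: $|d|>1$ and $\mu\ge4\rho$.* Then $\bar\mu\ge\mu/2$, so $\mathcal E(\bar\mu)\le8\rho^2/\mu\le\mu$. Again $\mathcal E(\bar\mu)\lesssim S$ by Eq. (20).

*Case 3: $|d|>1$ and $\mu<4\rho$.* Then $\mu\le16\rho^2/\mu$, so $\mu\lesssim S$ by Eq. (20). Moreover,

$$\rho^2\lesssim\frac{\mu\,\sigma^{-1/\alpha}}m\lesssim\frac{\mu^{1-1/(\tau\alpha)}}m\lesssim\frac{S^{1-1/(\tau\alpha)}}m=S^2.$$

If $\widehat\mu\ge\mu$, it follows that $\mathcal E(\widehat\mu)\le\widehat\mu\le\max\{\mu+2\rho,T\}\lesssim S+T$.

If $\widehat\mu<\mu$, then $\mathcal E(\widehat\mu)\le\mu^2/F$. The inequality $\mu<4\rho$ gives $q\gtrsim m\mu^2$. The inequality $\mu\lesssim(\kappa\mu)^\tau$ gives $\kappa\gtrsim\mu^{-2r/\tau}$. Hence $m\mu^\chi\lesssim F^{1-1/\alpha}$ by Eq. (19). Eq. (17) now yields

$$\mu^2/F\lesssim m^{-(1+\gamma)\theta}F^{-\gamma}\le S\,(S/T)^\gamma.$$

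In all cases, $\mathcal E(\widehat\mu)\lesssim T+S+S(S/T)^\gamma$. Finally, $S\le\max\{T,S(S/T)^\gamma\}=m^{-\theta(r,\omega)}$. Summing over the cells completes the proof. ∎

**Proof [Theorem 4(b)].** Put $z:=(\omega+\theta(r,\omega))/2$. Then $\frac12<\theta\le z<\omega<1$, and Eq. (17) gives $\chi z=1+\omega(1-1/\alpha)$. We may assume $\varepsilon<\omega-z$.

*The alternative.* Choose $i$ such that $q:=2^{-i}/12\asymp m^{1-2z-\varepsilon/2}$. Then $i\asymp\log m$. Put

$$j:=\lceil\log(q/T)\rceil,\qquad\mu_0:=qe^{-j}\in[T/e,T],\qquad\mu_1:=\sqrt{\frac q{4m}}\asymp m^{-z-\varepsilon/4}.$$

For large $m$, we have $24T\le\mu_1\le q$ and $1\le j\le i^2$.

Let $P_1$ have $a=1$ and the single deviation $\xi_c:=\log(\mu_1/\mu_0)\in[0,j]$ at $c=(i,j)$. Then $\mu_c=\mu_1$ under $P_1$, and

$$\kappa_c\sigma_c^{2r}=\kappa_c^\tau\mu_1^{2r}=\Big(\frac{\mu_0^{1-1/\alpha}}{4i^4\,m\,\mu_1^\chi}\Big)^{\tau\alpha}\asymp\Big(\frac{m^{\chi\varepsilon/4}}{i^4}\Big)^{\tau\alpha}.$$

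For large $m$, this exceeds $j^2\ge\xi_c^2$. So $P_1\in\mathcal P_r$ by Lemma 3(ii).

*The two measures are hard to distinguish.* The measure $P_1$ arises from $P_0$ by moving mass at most $\mu_1^2/q=1/(4m)$ from $E_+$ to $E_c$. The laws of the two samples therefore differ by at most $\frac14$ in total variation. So the event $\{B(\beta_0,\widehat\beta)\le T\}$ has probability at least $\frac12$ under $P_1$.

*The error on this event.* Put $Y:=\int_{E_c}\widehat\beta^{1/2}\,\mathrm dQ$, and recall that $b(s,t)=s/\sqrt t-2\sqrt s+\sqrt t$. Restricting $B(\beta_0,\widehat\beta)$ to $E_c$ gives $Y\le T+2\mu_0\le3T$. By the Cauchy–Schwarz inequality, $\int_{E_c}\widehat\beta^{-1/2}\,\mathrm dQ\ge q^2/Y$. Hence

$$B(\beta_1,\widehat\beta)\ge\frac{\mu_1^2}{3T}-2\mu_1\ge\frac{\mu_1^2}{4T}\asymp m^{-\theta(r,\omega)-\varepsilon/2}.\qquad∎$$

**Proof [Remark 1].** Merge into $E_+$ all cells whose first index exceeds the $i$ just chosen. About the size of $E_+$, the arguments above use only that $Q(E_+)\ge\frac14$. They therefore remain valid, with constants independent of the truncation. The truncated kernel has $R^2=O(2^i)$. For $\alpha=1$, we have $z=\theta$ and $m^{2\theta-1}\asymp(\lambda^*)^{-2r}$. Thus $R^2(\lambda^*)^{2r}=O(m^{\varepsilon/2})$. ∎

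## 7 Conclusion and Future Work

Every integral Bregman divergence can be balanced without a quadratic approximation, and the modulus $\Gamma$ gives the price up to absolute constants. Selecting a parameter suffices exactly when a relaxed triangle inequality holds. Otherwise, projection and correction still give the best possible guarantee. For the exponential loss, a polynomial price persists for all estimators, even though the error is an integral and $Q$ is known.

Theorem 4 concerns a constructed kernel and is sharp at the level of exponents. It remains open which kernels allow free adaptation under Eq. (12) alone, and what the exact logarithmic factors are.
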